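# PAC Learning of Quantum Halfspaces: Energy-Free Sample Complexity and the Need for Joint Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

Halfspaces are the basic example of an infinite concept class that is learnable under every distribution. We prove the corresponding theorem for quantum data. A quantum halfspace on $m$ bosonic modes measures a linear combination of position and momentum operators and thresholds the result. This class has no finite partition into jointly measurable subclasses. We show that it is nevertheless agnostically and properly PAC learnable from $\tilde O(m^6/\epsilon^2)$ samples, for arbitrary states and with no bound on energy or squeezing. A polynomial bound also holds for networks of such threshold gates. We then determine, to within two, how many samples a learner must measure jointly. Blocks of $2m+2$ samples suffice, while blocks of $2m-1$ leave every learner at chance level in the worst case, whatever the sample size. The main tools are a symplectically covariant measurement and a general theorem that removes interactive advice from quantum learning algorithms.

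## 1 INTRODUCTION

The first success of statistical learning theory concerned halfspaces. They form a continuum, and separating the data may require any number of digits of precision. Yet the number of samples needed to learn them depends only on the dimension [Vapnik and Chervonenkis, 1971]. Does this remain true when the coordinates do not commute? If so, what must replace empirical risk minimization (ERM)? We answer both questions in the framework of [Padakandla and Magner, 2022], where features are physical quantum states and predictors are measurements.

**Halfspaces in phase space:** A system of $m$ bosonic modes, such as a multimode light pulse, has $2m$ canonical coordinates. Its linear classifier is a Gaussian circuit followed by a homodyne detector and a threshold. We prove three results.

* These classifiers, and networks built from them, are learnable with polynomial sample complexity under *every* distribution on quantum states (Thm. 1).
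* For any compact measurement class, a teacher who knows the distribution and gives short interactive advice can be removed at polynomial cost (Thm. 2).
* Quantum halfspaces are learnable by measuring $2m+2$ samples at a time, and are not learnable by measuring $2m-1$ at a time (Thm. 3).

**Challenges in this setting:** The classical proof evaluates every halfspace on one sample and counts labelings. Here, halfspaces with non-commuting normals cannot be evaluated on the same sample. Heterodyne detection measures all coordinates at once, but its noise can erase the labels. The learner must first orient that noise, which can take unboundedly many bits of information about the state. Counting parameters is not enough, since some one-parameter families of threshold measurements are unlearnable (Rem. 3).

**Prior Work:** Related work falls into two groups. The first concerns measurement classes. The framework originates in [Heidari et al., 2021]. The ERM-Q rule of [Padakandla and Magner, 2022] handles infinite classes that have a finite jointly measurable partition. Other bounds require finitely many extreme points [Heidari and Szpankowski, 2024], finite covering numbers [Fanizza et al., 2024], or a finite list of observables [Bădescu and O'Donnell, 2021, Chen et al., 2026b, Jeronimo et al., 2026, Grewal et al., 2026]. None of these applies to halfspaces on all states.

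[Magner and Padakandla, 2024] assert that finite fat-shattering dimension suffices for learning, through a single-copy rule claimed to learn every learnable class. Our Thms. 1 and 3 contradict that universality claim, and we do not use their criterion. [Das and Magner, 2026] prove a polynomial advantage for entangled rules over non-adaptive single-copy rules, and ask for a practically useful class with an advantage. For halfspaces, joint measurement decides whether learning is possible at all.

The second group concerns tomography of Gaussian states with little or no energy dependence [Bittel et al., 2025, Chen et al., 2026a, Rubin, 2026]. In particular, [Chen et al., 2026a] show that Gaussian measurements must pay for energy and that non-Gaussian ones can avoid the cost. Those results assume a parametric family of states, whereas we assume nothing about the states.

Our tools also have antecedents. Lemma 1 uses a pretty good measurement [Hausladen and Wootters, 1994] for a noncompact group, in the tradition of covariant estimation of squeezing [Chiribella et al., 2006]. Its existence reflects the square-integrability of tensor powers of the metaplectic representation [Kashiwara and Vergne, 1978]. What we add is a guarantee for arbitrary states. Thm. 2 is in the spirit of sample compression [Littlestone and Warmuth, 1986]. Its combination of minimax with the chain rule for mutual information comes from [Chen et al., 2026b, App. A], which treats a single choice among finitely many observables. We extend it to many adaptive rounds without an exponential loss.

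**Notation:** We write $[n]=\{1,\dots,n\}$ and $\|A\|_\rho=\operatorname{tr}(\rho A^\dagger A)^{1/2}$. For self-adjoint $X$, $\mathbb 1\{X\in S\}$ is a spectral projector and $P_X=\mathbb 1\{X>0\}$. $\Pr_\rho$ denotes probability under the Born rule. Trace distance is half the trace norm, and information is measured in nats. $\tilde O$ hides polylogarithmic factors in all parameters, including inverse failure probabilities. Cited facts are stated in App. C.

## 2 MODEL FORMULATION, PROBLEM STATEMENT

Let $\mathcal H=L^2(\mathbb R^m)$, with $[q_j,p_j]=i$. For $u\in\mathbb R^{2m}$, the *quadrature* $Q(u)$ is $\sum_j(u_jq_j+u_{m+j}p_j)$. A feature is any density operator on $\mathcal H$, and labels lie in a finite set $\mathcal Y$. A distribution on feature-label pairs enters only through the state of one sample,
$$\tau=\sum_{y}\tau_y\otimes|y\rangle\langle y|,\qquad\text{with feature marginal }\rho=\sum_y\tau_y .$$
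For a loss $l:\mathcal Y^2\to[0,1]$, the risk of a POVM $\mathcal M=\{M_{\hat y}\}$ is $l_\tau(\mathcal M)=\sum_{y,\hat y}l(y,\hat y)\operatorname{tr}(\tau_yM_{\hat y})$. Its infimum over the concept class is $l^*_\tau$.

**Defn 1.** *An affine quadrature is an operator $X=Q(u)-b$ with $(u,b)\neq0$. Its quantum halfspace is the POVM $\{P_X,I-P_X\}$, with labels $\pm1$ and the $0$–$1$ loss.*

**Defn 2.** *Fix a separable auxiliary system in a known state, containing a distinguished qubit. The threshold gate of $X$ is $G_X=P_X\otimes\sigma_x+(I-P_X)\otimes I$. An architecture consists of arbitrary fixed unitaries $V_1,\dots,V_d$ and a fixed $\mathcal Y$-POVM on the joint system. Its threshold networks apply $G_{X_d}V_d\cdots G_{X_1}V_1$ and then that POVM, with $X_1,\dots,X_d$ free.*

The $V_i$ need not be Gaussian, and the $X_i$ need not commute. Halfspaces are a special case with $d=1$.

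**Defn 3.** *A learner is a POVM on $N$ samples with outcomes in the concept class. It is $(\epsilon,\delta)$-PAC if, for every $\tau$, its output has risk at most $l^*_\tau+\epsilon$ with probability at least $1-\delta$. A $k$-block learner repeatedly selects at most $k$ untouched samples, measures them jointly, and keeps only the classical outcome. Its choices may depend on all labels and all earlier outcomes.*

ERM-Q, denoised ERM [Magner and Padakandla, 2024] and rules based on single-copy classical shadows are $1$-block learners.

**Remark 1.** Call a class *compact* if it is indexed by a compact metric space on which every $l_\tau$ is continuous. Threshold networks form a compact class, indexed by a product of unit spheres. Indeed, $e^{itX}$ is strongly continuous in $(u,b)$, and $0$ is not an eigenvalue of $X$. Hence $P_X$ is strongly continuous [Reed and Simon, 1980, Thms. VIII.21, VIII.24].

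**The need for a data-dependent measurement.** Halfspaces with non-commuting normals are non-commuting projectors, so they are not jointly measurable. The next example shows why a fixed noisy substitute also fails.

**Ex. 1.** Let $m=1$. The two labels are carried by parallel squeezed states of length $R$ and width $1/R$, lying $10/R$ apart. A halfspace separates them almost perfectly. Standard heterodyne detection adds noise of order $1$ and barely distinguishes them. Squeezed noise helps only if it is aligned with the unknown direction, with a precision that grows without bound in $R$.

## 3 DATA-DEPENDENT FRAMES AND A NEW LEARNING RULE

### 3.1 Frames

A *frame* is a symplectic matrix $g\in\mathrm{Sp}(2m,\mathbb R)$. *Heterodyne detection in frame $g$* adjoins $m$ vacuum modes and measures the commuting operators
$$Q(u)+Z(u),\qquad u\in\mathbb R^{2m}.$$
Here $Z(u)$ is the quadrature $gu$ of the added modes, with their momenta reversed in sign. It is centered Gaussian with variance $|gu|^2/2$. The outcome is a point $\xi\in\mathbb R^{2m}$, and the value of $Q(u)+Z(u)$ is $\langle u,\xi\rangle$. For $X=Q(u)-b$ we write $\tilde X=X+Z(u)$.

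A frame is therefore useful for $X$ when $|gu|$ is small. The following lemma says that if a few samples lie in a thin slab, then one fixed measurement finds a frame that is thin in the same direction. The measurement depends on neither the direction, the position nor the width of the slab.

**Lemma 1.** *There is a POVM $\Gamma$ on $\mathcal H^{\otimes(2m+2)}$, whose outcomes form a countable set of frames, such that for all $u\ne0$, $b\in\mathbb R$ and $w>0$,*
$$\Gamma\big(\{g:|gu|\le16\sqrt m\,w\}\big)\ \ge\ \tfrac12\,\mathbb 1\{|Q(u)-b|\le w\}^{\otimes(2m+2)}. \tag{1}$$

A frame can be sharpened further by a choice from a finite set.

**Lemma 2.** *For $\sigma\in(0,1)$ there is a set $\mathcal S_\sigma$ of at most $(12/\sigma^2)^{2m}$ frames such that every $v\in\mathbb R^{2m}$ satisfies $|Sv|\le\sigma|v|$ for some $S\in\mathcal S_\sigma$.*

In a sharp frame, classical VC theory yields approximations of the projectors themselves.

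**Lemma 3.** *Let $g$ be a frame and $\eta,\beta\in(0,\frac12)$. From $n=O(m\eta^{-2}\log\frac m{\eta\beta})$ copies of any $\rho$, one can produce a list of at most $(11n+1)^{2m+1}$ affine quadratures with rational coefficients and the following property. For each $X=Q(u)-b$ with $0<|gu|<\eta$, with probability at least $1-\beta$ the list contains an $X'$ with*
$$\|P_{X'-c}-P_{X-c}\|_\rho\le2\Pr\nolimits_\rho(|X-c|\le2)^{1/2}+4\eta\qquad\text{for }c\in\{-4,0,4\}. \tag{2}$$

### 3.2 A Learning Rule with a Teacher

To learn $P_X$, we need a frame adapted to a slab of small probability around its boundary. It is exponentially unlikely that $2m+2$ samples all fall in that slab. We therefore shrink the slab gradually, filtering the samples through an approximation of the previous slab. A teacher, to be removed in Sec. 4, makes the discrete choices along the way.

**Defn 4.** *A taught protocol runs for $r$ rounds. In round $i$, the learner applies to $n_i$ fresh samples a POVM with countably many outcomes, chosen according to the transcript. A teacher who knows $\tau$ and the transcript then sends a message in $[M_i]$. The output is a function of the transcript. The protocol uses $n=\sum_in_i$ samples and $a=\sum_i\ln M_i$ nats of advice. It is $\epsilon$-accurate for a class if, for every $\tau$, some teacher makes it output a member of risk at most $l^*_\tau+\epsilon$ with probability at least $7/8$.*

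Only the teacher's messages are limited. The measurement outcomes may carry any amount of information.

Given $\epsilon,\beta\in(0,\frac12)$, set $K=2m+2$, $\gamma=1/(200K)$ and $p_j=(1-\gamma)^j$. Let $j^*$ be the first index with $p_{j^*}\le\epsilon^2/16$, and put
$$\eta=\sqrt{\gamma p_{j^*}}/8,\qquad\sigma=\eta/(100\sqrt m),\qquad\nu=\lceil4\ln(3j^*/\beta)\rceil .$$
The teacher has a target $X=Q(u)-b$ with $u\neq0$. Its law is atomless, so there are widths $w_1>w_2>\dots>0$ with $\Pr_\rho(|X|\le w_j)=p_j$. The learner does not know them.

**Algorithm 1: Teaching a quantum halfspace**

*Input:* copies of $\rho$. *Output:* an affine quadrature.

For $j=1,\dots,j^*$:

1. If $j=1$, take $\nu K$ fresh copies. Otherwise measure $\{F_{j-1},I-F_{j-1}\}$ on $O(\nu K/\epsilon^2)$ fresh copies, and keep $\nu K$ that give the outcome $F_{j-1}$.
2. Apply $\Gamma$ to each of the $\nu$ groups of $K$ copies. The candidates are the resulting frames, together with $g_{j-1}$ if $j>1$.
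3. The teacher selects a candidate $g$ with $|gu|\le16\sqrt m\,w_j$, and $S\in\mathcal S_\sigma$ with $|Sgu|\le\sigma|gu|$. Set $g_j=Sg$.
4. Produce the list of Lemma 3 in frame $g_j$, from fresh unfiltered copies and with failure probability $\beta/(3j^*)$. The teacher selects a member $X_j$ satisfying (2) for the target $6X/w_j$.
5. Set $F_j=\mathbb 1\{-4<X_j\le4\}$.

Return $X_{j^*}$. If a step cannot be carried out, continue with arbitrary defaults.

**Proposition 1.** *Algorithm 1 is a taught protocol with $r=\tilde O(m)$, $a=\tilde O(m^2)$ and $n=\tilde O(m^3/\epsilon^2)$. For every $\rho$ and every affine quadrature $X$, some teacher makes it output $X'$ with $\|P_{X'}-P_X\|_\rho\le\epsilon$ with probability at least $1-\beta$.*

## 4 AN UPPER BOUND ON THE SAMPLE COMPLEXITY OF QUANTUM HALFSPACES

### 4.1 Learnability on All States

**Theorem 1.** *Quantum halfspaces on $m$ modes have an $(\epsilon,\delta)$-PAC learner using $\tilde O(m^6/\epsilon^2)$ samples. More generally, for every architecture with $d$ threshold gates and every loss with values in $[0,1]$, the threshold networks have an $(\epsilon,\delta)$-PAC learner using*
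$$\tilde O\big(m^6d^5/\epsilon^2\big)$$
*samples. The bounds are uniform over all architectures and all distributions on states.*

The second statement is a quantum counterpart of the bound of [Baum and Haussler, 1989] for threshold networks. Both statements rest on the following theorem, which is not specific to bosonic systems.

**Theorem 2.** *Suppose a compact measurement class on a separable Hilbert space has an $\epsilon$-accurate taught protocol with parameters $n,r,a$. Then it has a $(7\epsilon,\delta)$-PAC learner, with no teacher, using*
$$O\big(r(a+1)(n+\epsilon^{-2})\,L\log^2(L/\delta)\big)$$
*samples, where $L=\log_2(4/\epsilon)$.*

**Remark 2.** Widely separated coherent states embed the classical halfspace problem in $\mathbb R^{2m}$, which needs $\Omega(m/\epsilon^2)$ samples. The dependence on $\epsilon$ in Thm. 1 is therefore optimal up to logarithms.

**Remark 3.** Thm. 1 fails for thresholds of general non-commuting observables. Fix distinct $t_1,\dots,t_n\in(0,1)$ and signs $s_1,\dots,s_n$. On $\mathbb C\oplus\mathbb C^n$, let $B=0\oplus I$. Let $A$ have diagonal $(0,t_1-s_1\alpha,\dots,t_n-s_n\alpha)$ and entries $\beta$ linking the first basis vector $e_0$ to the others. For $\beta\ll\alpha\ll1$, perturbation theory shows that $A-t_jB$ has an eigenvector arbitrarily close to $e_0$, with eigenvalue $\beta^2(s_j/\alpha+O(1))$. Thus $P_{A-t_jB}$ labels $e_0$ by $s_j$ with probability close to one. In the direct sum over all $n$ and all signs, the one-parameter class $\{P_{A-tB}\}$ shatters arbitrarily large sets with a fixed margin. It is therefore unlearnable.

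### 4.2 Proof of Theorem 1: Outline

Teaching the gates one after another with Prop. 1 gives an accurate taught protocol. To remove the teacher, fix a prior on $\tau$ and set aside a reserve of samples. The advice is short, so by the chain rule there is a reserve size at which each message is nearly independent of the working samples, given the reserve. A recovery channel can then generate the message from the reserve. The channel also nearly preserves the reserve, so the same reserve serves every round. A minimax argument removes the prior. Complete proofs are in App. A.

## 5 HOW MANY SAMPLES MUST BE MEASURED JOINTLY

The learner of Thm. 1 measures polynomially many samples together. We now ask for the smallest block size that permits learning at all.

**Theorem 3.** *Consider quantum halfspaces on $m\ge1$ modes.*

*(a) For $\epsilon,\delta\in(0,\frac12)$, a $(2m+2)$-block procedure using $(m/\epsilon)^{O(m)}\log^2(1/\delta)$ samples estimates the risks of all halfspaces simultaneously to within $\epsilon$, with probability at least $1-\delta$, for every $\tau$. Minimizing the estimate gives a $(2\epsilon,\delta)$-PAC learner.*

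*(b) Let $n\ge1$ and $\zeta>0$. Take any $(2m-1)$-block learner using $n$ samples, even one allowed to output an arbitrary two-outcome POVM. There is a finitely supported distribution on labeled pure Gaussian states for which some halfspace has risk at most $\zeta$, while the learner has expected risk at least $\frac12-\zeta$.*

With a constant label, part (a) is a Glivenko–Cantelli theorem. The distribution functions of all quadratures of an arbitrary state can be estimated uniformly, from a number of copies that depends only on $m,\epsilon,\delta$.

The procedure in (a) is ERM-Q with a *learned* partition. It samples frames using $\Gamma$, assigns each halfspace to its best frame, and evaluates each cell by heterodyne detection. Part (b) shows that no single-copy method can replace the first step, however adaptive it is.

For (b), we hide a hyperplane so that any $2m-1$ samples see independent offsets. The likelihood of a measurement outcome, as a function of the hidden parameter, is then a mixture of intensities of free Schrödinger waves. An estimate of [Du and Zhang, 2019] limits how much such waves can concentrate. As a result, one block can reduce an uncertainty of size $R$ only to about $\sqrt R$. Complete proofs are in App. B.

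## 6 CONCLUSION, FUTURE WORK

Distribution-free learnability of halfspaces survives canonical quantization. Joint measurability remains useful, but the jointly measurable partition has to be learned from the data, and doing so takes joint measurements on about $2m$ samples.

Several questions remain. Block sizes $2m$ and $2m+1$ are undecided. The optimal exponent of $m$ in Thm. 1 lies between $1$ and $6$. We do not know whether the uniform estimates of Thm. 3(a) can be obtained from polynomially many samples. Finally, our bounds concern samples only, and we make no claim of computational efficiency.

## References

[Bădescu and O'Donnell, 2021] Bădescu, C. and O'Donnell, R. Improved quantum data analysis. *STOC*.

[Baum and Haussler, 1989] Baum, E. and Haussler, D. What size net gives valid generalization? *Neural Computation*, 1.

[Bittel et al., 2025] Bittel, L., Mele, F. A., Eisert, J., and Mele, A. A. Energy-independent tomography of Gaussian states. arXiv:2508.14979.

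[Blumer et al., 1989] Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36.

[Chen et al., 2026a] Chen, S., Gong, W., Ye, Q., and Zhang, Z. The log log jam in Gaussian state tomography. arXiv:2607.12983.

[Chen et al., 2026b] Chen, S., O'Donnell, R., Pelecanos, A., and Wright, J. Online shadow tomography matching the classical bounds. arXiv:2607.29686.

[Chiribella et al., 2006] Chiribella, G., D'Ariano, G. M., and Sacchi, M. F. Joint estimation of real squeezing and displacement. *J. Phys. A*, 39.

[Das and Magner, 2026] Das, A. P. and Magner, A. Advantage of entangled learning rules in quantum measurement class learning. arXiv:2610.07328.

[Du and Zhang, 2019] Du, X. and Zhang, R. Sharp $L^2$ estimates of the Schrödinger maximal function in higher dimensions. *Ann. of Math.*, 189. arXiv:1805.02775.

[Fanizza et al., 2024] Fanizza, M., Quek, Y., and Rosati, M. Learning quantum processes without input control. *PRX Quantum*, 5.

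[Fawzi and Renner, 2015] Fawzi, O. and Renner, R. Quantum conditional mutual information and approximate Markov chains. *Commun. Math. Phys.*, 340.

[Folland, 1989] Folland, G. *Harmonic Analysis in Phase Space*. Princeton.

[Grewal et al., 2026] Grewal, S., Pelecanos, A., Spilecki, J., Tang, E., and Wright, J. Pretty good shadow tomography. arXiv:2610.06781.

[Hausladen and Wootters, 1994] Hausladen, P. and Wootters, W. A 'pretty good' measurement for distinguishing quantum states. *J. Mod. Opt.*, 41.

[Heidari et al., 2021] Heidari, M., Padakandla, A., and Szpankowski, W. A theoretical framework for learning from quantum data. *ISIT*.

[Heidari and Szpankowski, 2024] Heidari, M. and Szpankowski, W. New bounds on quantum sample complexity of measurement classes. *ISIT*.

[Jeronimo et al., 2026] Jeronimo, F. G., Huang, Q., and Liu, L. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.

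[Kashiwara and Vergne, 1978] Kashiwara, M. and Vergne, M. On the Segal–Shale–Weil representations and harmonic polynomials. *Invent. Math.*, 44.

[Knapp, 1986] Knapp, A. *Representation Theory of Semisimple Groups*. Princeton.

[Littlestone and Warmuth, 1986] Littlestone, N. and Warmuth, M. Relating data compression and learnability. Manuscript.

[Magner and Padakandla, 2024] Magner, A. and Padakandla, A. Fat shattering, joint measurability, and PAC learnability of POVM hypothesis classes. *Quantum Inf. Process.*, 23:337.

[Padakandla and Magner, 2022] Padakandla, A. and Magner, A. PAC learning of quantum measurement classes: Sample complexity bounds and universal consistency. *AISTATS*, PMLR 151.

[Reed and Simon, 1980] Reed, M. and Simon, B. *Methods of Modern Mathematical Physics I*. Academic Press.

[Rubin, 2026] Rubin, R. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.

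[Shalev-Shwartz and Ben-David, 2014] Shalev-Shwartz, S. and Ben-David, S. *Understanding Machine Learning*. Cambridge.

[Vapnik and Chervonenkis, 1971] Vapnik, V. and Chervonenkis, A. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.

# Supplementary Material

## A COMPLETE PROOFS OF THEOREMS 1 AND 2

### A.1 The Frame Measurement: Proof of Lemma 1

**Removing the offset.** Mix the $2m+2$ registers by a real orthogonal matrix whose last row is constant, and discard the last register. This leaves $k=2m+1$ registers. On them, put $\Sigma(u)=\sum_{i\le k}Q_i(u)^2$.

In terms of the original commuting quadratures, $\Sigma(u)$ is the sum of squared deviations from their mean. It is therefore at most the sum of their squared deviations from $b$. So $\mathbb 1\{\Sigma(u)\le(2m+2)w^2\}$ dominates the projector in (1).

We construct a POVM $\Gamma_0$ on the $k$ registers such that, for all $u\neq0$,
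$$\Gamma_0(\{g:|gu|\le4\})\ge\tfrac12\,\mathbb 1\{\Sigma(u)\le1\}. \tag{3}$$
To obtain $\Gamma$, replace the outcome $g$ by the first $g'$ in a countable dense set of frames with $\|g'g^{-1}\|\le2$. Rescaling $u$ in (3) then gives (1), since $8\sqrt{2m+2}\le16\sqrt m$.

**Construction.** We work on the metaplectic double cover $\mathsf G$ of the symplectic group, which is unimodular. Let $U_g$ be its action on all $k$ registers, so that $U_gQ_i(u)U_g^\dagger=Q_i(gu)$. Let $T=2^{-\hat n}$, where $\hat n$ is the total photon number. Define
$$W:\mathcal H^{\otimes k}\to L^2(\mathsf G;\mathcal H^{\otimes k}),\qquad(W\phi)(g)=T^{1/2}U_g\phi,$$
on its maximal domain. This operator is closed and injective.

It is also densely defined. Each Fock vector $\phi$ satisfies $|\phi\rangle\langle\phi|\le c_\phi T$, so by Fact 4,
$$\|W\phi\|^2\le c_\phi\int\operatorname{tr}(TU_gTU_g^\dagger)\,dg\le c'_\phi\Big(\int_0^\infty\frac{e^{2mr}}{\cosh^kr}\,dr\Big)^m<\infty .$$

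Hence, in the polar decomposition $W=J|W|$, the operator $J$ is an isometry. Set $\Gamma_0(A)=J^\dagger\mathbb 1_AJ$.

The operator $W$ intertwines $U_h$ with right translation by $h$. By uniqueness of the polar decomposition, so does $J$, and $|W|$ commutes with every $U_h$. In particular,
$$U_h^\dagger\Gamma_0(A)U_h=\Gamma_0(Ah).$$

**Reduction to one direction.** The group is transitive on nonzero vectors, so it suffices to prove (3) for $u=e_1$. Then $\Sigma=|x|^2$, where $x\in\mathbb R^k$ collects the positions of the first modes. Put $\Pi=\mathbb 1\{\Sigma\le1\}$ and $A=\{g:|ge_1|>4\}$.

The unitaries $e^{it\Sigma}$ represent a closed central one-parameter subgroup of the stabilizer $\mathsf H$ of $e_1$. The set $A$ is invariant under right multiplication by $\mathsf H$. Thus both $\Gamma_0(A)$ and $|W|$ commute with $e^{it\Sigma}$, and hence with $\Pi$. The vectors $|W|\phi$, with $\phi\in\operatorname{dom}W\cap\operatorname{ran}\Pi$, are dense in $\operatorname{ran}\Pi$. Therefore (3) follows once we show, for such $\phi$, that
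$$\int_A\|T^{1/2}U_g\phi\|^2dg\le\tfrac12\int_{\mathsf G}\|T^{1/2}U_g\phi\|^2dg. \tag{4}$$

Write $g=\kappa a_\lambda h$. Here $h\in\mathsf H$, the squeeze $a_\lambda$ acts on the first mode with $a_\lambda e_1=\lambda e_1$, and $\kappa$ is orthogonal symplectic. Then $|ge_1|=\lambda$, and $U_\kappa$ commutes with $T$. The invariant measure on $\mathsf G/\mathsf H=\mathbb R^{2m}\setminus\{0\}$ is Lebesgue measure, with radial part $\lambda^{2m-1}d\lambda$.

Integrate over $\mathsf H$ by first integrating over the one-parameter subgroup above. Since $U_h$ preserves $\operatorname{ran}\Pi$, (4) reduces to the following claim for every $\phi\in\operatorname{ran}\Pi$. If
$$f(\lambda)=\int_{\mathbb R}\|T^{1/2}U_{a_\lambda}e^{it\Sigma}\phi\|^2dt,$$
then the measure $f(\lambda)\lambda^{2m-1}d\lambda$ has at most half its mass on $\lambda>4$.

**The radial law.** Let $\chi(x)$ be $\phi(x,\cdot)$ with the factor of $T^{1/2}$ on the other modes applied. It is supported on $|x|\le1$. The squeeze acts by $\chi(x)\mapsto\lambda^{k/2}\chi(\lambda x)$. On the first modes, $T$ has the kernel $c\exp(-\frac56(|x|^2+|x'|^2)+\frac43x\cdot x')$. Expanding $e^{\frac43x\cdot x'}$ gives
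$$\|T^{1/2}U_{a_\lambda}e^{it\Sigma}\phi\|^2=c\sum_{n\ge0}\frac{(4/3)^n}{n!\,\lambda^{k+2n}}\Big\|\int e^{it|x|^2-5|x|^2/(6\lambda^2)}\,x^{\otimes n}\otimes\chi(x)\,dx\Big\|^2 .$$
Each inner integral is a Fourier transform in the variable $y=|x|^2\in[0,1]$. Apply Plancherel's theorem in $t$ and use $k=2m+1$:
$$f(\lambda)\lambda^{2m-1}=\sum_{n\ge0}\int_0^1\lambda^{-2n-2}e^{-5y/(3\lambda^2)}\,\mu_n(y)\,dy,$$
where the functions $\mu_n\ge0$ do not depend on $\lambda$.

For fixed $n$ and $y>0$, normalize the integrand to a probability density in $\lambda$. The variable $z=5y/(3\lambda^2)$ then has the Gamma law of shape $n+\frac12$. The event $\lambda>4$ forces $z<5/48$. Its probability is largest when $n=0$, where it is at most $2\sqrt{5/(48\pi)}<\frac12$. This proves the claim and the lemma. ∎

### A.2 Proofs of Lemmas 2 and 3

**Lemma 2.** Take a $(\sigma^2/4)$-net of the unit sphere, of size at most $(12/\sigma^2)^{2m}$. For each net point $e$, let $S_e$ multiply $e$ by $\sigma/2$, multiply its orthogonal symplectic partner by $2/\sigma$, and fix the complement of the two. If a unit vector $v$ is within $\sigma^2/4$ of $e$, then $|S_ev|\le\sigma/2+(2/\sigma)(\sigma^2/4)=\sigma$. ∎

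**Lemma 3.** The *type* of a real number records which of the integers $-5,\dots,5$ it exceeds. Heterodyne $n$ copies in frame $g$, obtaining $\xi_1,\dots,\xi_n$. Each rational $(u',b')$ with $0<|gu'|<\eta$ gives a pattern of types of the numbers $\langle u',\xi_i\rangle-b'$. Keep the first representative of each pattern, in a fixed enumeration. By Fact 1 there are at most $(11n+1)^{2m+1}$ patterns.

Since $\tilde X$ has a density, almost surely some listed $X'$ has the same pattern as $X$. Apply Fact 1 to the sets on which the types disagree. With probability at least $1-\beta$, this $X'$ satisfies
$$\Pr(\tilde X\text{ and }\tilde X'\text{ have different types})\le\eta^2 .$$

We now work in the state $\rho$ tensored with the added vacuum. Consecutive operators in the sequence $X,\tilde X,\tilde X',X'$ commute, so each consecutive pair has a joint law. By Chebyshev's inequality, each of $|Z(u)|$ and $|Z(u')|$ is at least $1$ with probability at most $\eta^2/2$.

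Put $p=\Pr_\rho(|X-c|\le2)$ and $I_c=(c-1,c+1]$. Membership in $I_c$ is determined by the type, so
$$\Pr(\tilde X\in I_c)\le p+\tfrac12\eta^2,\qquad\Pr(\tilde X'\in I_c)\le p+\tfrac32\eta^2 .$$
If $X$ and $\tilde X$ fall on different sides of $c$, then $\tilde X\in I_c$ or $|Z(u)|\ge1$. The same holds for $X'$. The triangle inequality along the sequence gives
$$\|P_{X'-c}-P_{X-c}\|_\rho\le\sqrt{p+\eta^2}+\eta+\sqrt{p+2\eta^2}\le2\sqrt p+4\eta.\qquad∎$$

### A.3 Shrinking the Slab: Proof of Proposition 1

First let $u\ne0$, and put $\Pi_j=\mathbb 1\{|X|\le w_j\}$. If Step 3 succeeds at stage $j$, then $|g_j(6u/w_j)|\le96\sqrt m\,\sigma<\eta$. So Lemma 3 applies in Step 4. It remains to show that Step 3 has a suitable candidate.

At stage $1$, Lemma 1 shows that each group supplies one with probability at least $\frac12(1-\gamma)^K\ge\frac14$.

Suppose stage $j<j^*$ succeeded. If $w_{j+1}\ge w_j/3$, then $|g_ju|<\eta w_j/6\le w_{j+1}$, so $g_j$ is itself a suitable candidate at stage $j+1$.

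Otherwise put $Y=6X/w_j$. The shell $\{w_{j+1}<|X|\le w_j\}$ has probability $\gamma p_j$. It contains both events $\{|Y\pm4|\le2\}$. It also contains the difference between the event $\{-4<Y\le4\}$ and its subevent $\{|X|\le w_{j+1}\}$. Since $F_j=P_{X_j+4}-P_{X_j-4}$, inequality (2) gives
$$\|F_j-\Pi_{j+1}\|_\rho\le5\sqrt{\gamma p_j}+8\eta\le6\sqrt{\gamma p_j}.$$
As $\gamma\le1/800$, a copy passes the filter with probability
$$\|F_j\|_\rho^2\ge p_j\big(\sqrt{1-\gamma}-6\sqrt\gamma\big)^2\ge p_j/2\ge\epsilon^2/64 .$$
Its state after passing lies outside the next slab with probability
$$\frac{\|(I-\Pi_{j+1})(F_j-\Pi_{j+1})\|_\rho^2}{\|F_j\|_\rho^2}\le72\gamma .$$
By Lemma 1, each group supplies a suitable candidate with probability at least $\frac12(1-72\gamma)^K\ge\frac14$.

A stage can thus fail in three ways: too few copies pass the filter, all $\nu$ groups fail, or the list fails. Each has probability at most $\beta/(3j^*)$, the first by a Chernoff bound. If no stage fails, then (2) with $c=0$ gives
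$$\|P_{X_{j^*}}-P_X\|_\rho\le2\sqrt{p_{j^*}}+4\eta\le5\epsilon/8 .$$
If $u=0$, the teacher uses a nearby target with $u\neq0$, by Rem. 1.

There are $j^*=O(m\log\frac1\epsilon)$ stages. Each has two rounds, uses $\tilde O(m/\eta^2)=\tilde O(m^2/\epsilon^2)$ copies, and takes $\tilde O(m)$ nats of advice. ∎

### A.4 Removing the Teacher: Proof of Theorem 2

**Step 1: a finite prior.** Fix a level $t\ge0$ and a finitely supported prior on states $\tau$ with $l^*_\tau\le t$. Append $v=\lceil3/\epsilon^2\rceil$ validation samples to the protocol. Say that the output *passes* if its empirical risk on them is at most $t+2\epsilon$. By Hoeffding's inequality, a one-sided deviation of $\epsilon$ has probability below $0.01$. The taught protocol therefore passes with probability at least $0.865$.

Let $\mathsf B$ be the block of these $n+v$ samples. Let $\mathsf B_1,\dots,\mathsf B_D$ be spare blocks of the same size, where $D=\lceil400r(a+1)\rceil$. Temporarily replace each $\tau$ by a finite-rank state, keeping its teacher, so that the state of all blocks changes by at most $0.01$ in trace distance. All samples now lie in one finite-dimensional space.

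Run the taught protocol on $\mathsf B$. Let $\mathsf J_i$ be the $i$-th message, $\mathsf T_i$ the transcript just before it, and $\mathsf B^{>i}$ the part of $\mathsf B$ still unmeasured. Given $\tau$, unmeasured samples are identically distributed and independent of the transcript and of each other. Data processing therefore gives
$$I(\mathsf J_i;\mathsf B^{>i}\mid\mathsf T_i\mathsf B_1\cdots\mathsf B_j)\le I(\mathsf J_i;\mathsf B_{j+1}\mid\mathsf T_i\mathsf B_1\cdots\mathsf B_j).$$
By the chain rule, the right sides sum over $0\le j<D$ to $I(\mathsf J_i;\mathsf B_1\cdots\mathsf B_D\mid\mathsf T_i)\le\ln M_i$. Summing over $i$, we find a single $j<D$ for which the reserve $\mathsf C=\mathsf B_1\cdots\mathsf B_j$ satisfies
$$\sum_{i=1}^rI_i\le a/D,\qquad I_i=I(\mathsf J_i;\mathsf B^{>i}\mid\mathsf T_i\mathsf C).$$

Apply Fact 2 for each value of $\mathsf T_i$, and average using concavity of the square root. This gives a channel $\mathsf C\to\mathsf C\mathsf J_i$, controlled by $\mathsf T_i$. It maps the state of $\mathsf T_i\mathsf C\mathsf B^{>i}$ to within trace distance $\sqrt{I_i}$ of the state of $\mathsf T_i\mathsf J_i\mathsf C\mathsf B^{>i}$. Measuring the output $\mathsf J_i$ in its classical basis does not increase this distance.

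Replace the teacher by these channels. Compare the taught and simulated processes on the prior-averaged joint state of the transcript, the reserve and the unmeasured part of $\mathsf B$. The learner's measurements are the same channels in both, so they do not increase the distance. The $i$-th message adds at most $\sqrt{I_i}$. The final distance is thus at most
$$\sum_i\sqrt{I_i}\le\sqrt{ra/D}\le0.05 .$$

Extend the channels to the full space and restore the original states. The simulated protocol passes with probability at least $0.865-0.01-0.05-0.01=0.795$. It never touches the validation samples. So the probability that it passes with an output of risk above $t+3\epsilon$ is at most $0.01$.

We have obtained a learner on $N_0=D(n+v)$ samples whose output has risk at most $t+3\epsilon$ with probability at least $3/4$, on average over the prior.

**Step 2: all distributions.** Let $\Omega$ be the compact index space. POVMs on $N_0$ samples with outcomes in $\Omega$ correspond to unital positive maps $\mathcal A$ from $C(\Omega)$ to the bounded operators. These maps form a convex set that is compact under pointwise ultraweak convergence.

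Choose a continuous $\chi:\mathbb R\to[0,1]$ equal to $1$ up to $t+3\epsilon$ and to $0$ from $t+4\epsilon$ on. The payoff $\operatorname{tr}[\tau^{\otimes N_0}\mathcal A(\chi\circ l_\tau)]$ is affine and continuous in $\mathcal A$. By Step 1 and the minimax theorem, for every finite set of states with $l^*_\tau\le t$, some $\mathcal A$ has payoff at least $3/4$ on all of them. By compactness, one learner $\mathcal A_t$ achieves this for every such $\tau$. Its output has risk at most $t+4\epsilon$ with probability at least $3/4$.

**Step 3: the unknown level.** To test a level $t$, run $\mathcal A_t$ independently $O(\log(L/\delta))$ times. Estimate the risk of each output to within $\epsilon$, using $O(\epsilon^{-2}\log(L/\delta))$ fresh samples. Accept if some estimate is at most $t+5\epsilon$.

Binary search over the levels $0,\epsilon,\dots,\lceil1/\epsilon\rceil\epsilon$ makes $O(L)$ tests. With probability at least $1-\delta$, every tested $t\ge l^*_\tau$ is accepted, and every accepted $t$ yields a predictor of risk at most $t+6\epsilon$. The search then ends at an accepted $t$ with $t-\epsilon<l^*_\tau$. The corresponding predictor has risk at most $l^*_\tau+7\epsilon$. ∎

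### A.5 Collating Bounds: Proof of Theorem 1

The teacher fixes an optimal network $X_1^*,\dots,X_d^*$. Suppose $X_1,\dots,X_{i-1}$ have been learned. The learner runs fresh samples through $V_iG_{X_{i-1}}\cdots G_{X_1}V_1$ and discards the auxiliary system. This gives copies of a state $\rho_i$, which the teacher knows. Apply Prop. 1 with target $X_i^*$, accuracy $\epsilon'=\epsilon/(14d)$ and $\beta=1/(8d)$. With probability at least $7/8$,
$$\|P_{X_i}-P_{X_i^*}\|_{\rho_i}\le\epsilon'\quad\text{for all }i .$$

Write the difference of the two network unitaries as a telescoping sum. Its $i$-th term has learned gates before position $i$ and optimal gates after it. Since $G_X-G_{X^*}=(P_X-P_{X^*})\otimes(\sigma_x-I)$, this term has norm at most $2\epsilon'$ on a purification of the labeled input. The two output states, and hence the two risks, differ by at most $2d\epsilon'=\epsilon/7$.

This is an $(\epsilon/7)$-accurate taught protocol with
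$$r=\tilde O(md),\qquad a=\tilde O(m^2d),\qquad n=\tilde O(m^3d^3/\epsilon^2).$$
Thm. 2 and Rem. 1 complete the proof. ∎

## B PROOF OF THEOREM 3

### B.1 Blocks of $2m+2$ Samples Suffice

We obtain accuracy $3\epsilon$, which suffices after rescaling. Put $\sigma=\sqrt\epsilon/(16\sqrt m)$. Draw a random frame by applying $\Gamma$ to $2m+2$ fresh features and multiplying the outcome on the left by a uniform element of $\mathcal S_\sigma$.

For $X=Q(u)-b$ with $u\ne0$, choose $w_X>0$ with $\Pr_\rho(|X|\le w_X)=\epsilon$. By Lemmas 1 and 2, the random frame lies in
$$A_X=\{g:|gu|^2\le\epsilon w_X^2\}$$
with probability at least $p=\epsilon^{2m+2}/(2|\mathcal S_\sigma|)=(m/\epsilon)^{-O(m)}$.

Each $A_X$ is a halfspace in the entries of $g^{\mathsf T}g$, so these sets have VC dimension $O(m^2)$. By Fact 1, $F=O(m^2p^{-1}\log\frac m{p\delta})$ independent frames meet every $A_X$, with probability at least $1-\delta/2$.

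Assign each $X$ to the sampled frame minimizing $|gu|$. This assignment does not require knowing $w_X$. In that frame, the commuting operators $X$ and $\tilde X$ differ in sign with probability at most
$$\Pr\nolimits_\rho(|X|\le w_X)+\Pr(|Z(u)|>w_X)\le\tfrac32\epsilon .$$
So their risks differ by at most $\frac32\epsilon$. For $u=0$ the risks coincide.

Now heterodyne $O((m+\log(F/\delta))/\epsilon^2)$ fresh labeled samples in each frame. By Fact 1, with probability at least $1-\delta/2$, every classical halfspace in every frame has empirical risk within $\epsilon$ of its true risk. Report for $X$ the empirical risk of $\mathbb 1\{\langle u,\xi\rangle>b\}$ in its assigned frame. ∎

### B.2 A Weighted Estimate

For $f\in L^2(\mathbb R^k)$ supported in the unit ball, put $Ef(s,t)=\int f(x)e^{i(s\cdot x+t|x|^2)}dx$. Let $c_k=k/((k+1)(k+2))$.

**Lemma 4.** *Let $R$ be a perfect square. Let $W:\mathbb R^{k+1}\to[0,1]$ be supported on lattice unit cubes inside the ball of radius $R$. Suppose $W$ has average at most $p\le1$ on every lattice $\sqrt R$-cube. Then, for every $\kappa>0$,*
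$$\int W|Ef|^2\le C_{k,\kappa}\,p^{c_k}R^{1+\kappa}\|f\|_2^2 .$$

*Proof.* Call a unit cube heavy if $W$ has average above $\sqrt p$ on it. By Markov's inequality, each lattice $\sqrt R$-cube contains at most $\sqrt p\,R^{(k+1)/2}$ heavy cubes. Sort the $\sqrt R$-cubes into $O(\log R)$ classes by the dyadic size of this count, and apply Fact 3 to each class. This gives the stated bound for the integral over heavy cubes.

The other unit cubes $B$ contribute at most $\sqrt p\sum_B\sup_B|Ef|^2$. By Sobolev embedding on each cube and Plancherel's theorem in $s$, this sum is $O(R\|f\|_2^2)$. Finally, $\sqrt p\le p^{c_k}$. ∎

### B.3 Blocks of $2m-1$ Samples Fail

Set $k=2m-1$. Constants below may depend on $m,n,\zeta$, but not on the scale $R$, which ranges over the numbers $2^{2^j}$.

**The hard distributions.** Let $\varphi$ be a normalized, centered, real Gaussian wave function, and put
$$\psi_{s,t}(x)=\varphi(x)e^{i(sx+tx^2)} .$$
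In this state, $p_1-2tq_1-s$ has the momentum law of $\varphi$.

Take $M\ge k$ so large that $n$ uniform draws from $[M]$ are distinct with probability at least $1-\zeta/4$. For $z\in[M]$, let $c_z=(1,z,\dots,z^{k-1})$. For $v\in\mathbb R^k$, let $\bar v\in\mathbb R^{2m-2}$ denote $v$ without its first coordinate.

The hidden parameter $\omega=(\theta,t)$ is uniform in $[0,R]^k\times[0,R]$. To generate a sample, draw $z\in[M]$ and a label $y=\pm1$ uniformly. Prepare mode $1$ in $\psi_{\langle\theta,c_z\rangle+yD,\,t}$. Prepare the other modes, if there are any, in the coherent state with mean vector $R\bar c_z$.

Let $Q'$ denote quadratures of modes $2,\dots,m$. Given $y$ and $z$, the affine quadrature
$$X=p_1-2tq_1-\theta_1-Q'(\bar\theta)/R$$
has mean $yD$, and its variance is bounded independently of $R$ and $D$. So, once $\varphi$ is fixed, a large constant $D$ makes its risk at most $\zeta$ for every $\omega$.

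Choose $\varphi$ so narrow that replacing it by a normalized smooth truncation to $[-\frac1{2k},\frac1{2k}]$ changes the state of $n+1$ samples by at most $\zeta/4$. We use the truncated $\varphi$ from now on.

**Reduction to a game.** Reveal the values $z$ of all training samples and of the test sample, and assume the training values are distinct. The other modes and the training shifts $yD$ are then known and independent of $\omega$. After padding smaller blocks, the learner is a strategy in the following game.

In each of $n$ rounds, it chooses a matrix $A$ with rows $c_{z_1},\dots,c_{z_k}$, for distinct $z_i\in[M]$, and measures
$$\Psi_\omega=\psi_{s_1,t}\otimes\dots\otimes\psi_{s_k,t},\qquad(s_1,\dots,s_k)=A\theta .$$
There are finitely many such matrices, and all are invertible Vandermonde matrices. At the end it outputs an operator $0\le F\le I$ on mode $1$. With $s=\langle\theta,c_z\rangle$ for the test value $z$, its risk is $\frac12(1-\Delta)$, where
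$$\Delta=\langle\psi_{s+D,t}|F|\psi_{s+D,t}\rangle-\langle\psi_{s-D,t}|F|\psi_{s-D,t}\rangle .$$

Let $v_n(R)$ be the supremum of $\mathbb E|\Delta|$ over test values and $n$-round strategies. Translating $\omega$ by a known vector acts on all the states by known unitaries. So the supremum is the same when $\omega$ is uniform on any translate of $[0,R]^{k+1}$. We prove by induction that
$$v_j(R)=O(R^{-\alpha_j})\quad\text{for some }\alpha_j>0,\qquad0\le j\le n. \tag{5}$$

Let $\Pi$ project one mode onto momenta of size at most $CR$, for a large constant $C$. All relevant $s,t$ are $O(R)$. One integration by parts bounds the momentum wave function of $\psi_{s,t}$ by $O(1/|p|)$ for $|p|>CR$. Regarding $\varphi$ also as a multiplication operator, we have
$$\|(I-\Pi)\psi_{s,t}\|=O(R^{-1/2}),\qquad\operatorname{tr}(\varphi\Pi\varphi)=O(R). \tag{6}$$

**No rounds.** By (6), the operator $B=\varphi\Pi F\Pi\varphi$ has squared Hilbert–Schmidt norm $O(R)$. Up to an error $O(R^{-1/2})$, $\Delta$ equals
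$$\Delta_0(s,t)=\iint B(x,x')\,2i\sin(D(x'-x))\,e^{is(x'-x)+it(x'^2-x^2)}\,dx\,dx' .$$
Off the diagonal, the map $(x,x')\mapsto(x'-x,x'^2-x^2)$ is injective, with Jacobian $2|x'-x|$. Plancherel's theorem gives
$$\iint|\Delta_0|^2ds\,dt=8\pi^2\iint|B(x,x')|^2\,\frac{\sin^2(D(x'-x))}{|x'-x|}\,dx\,dx'=O(R).$$
The pair $(s,t)$ has density at most $R^{-2}$, because the first coordinate of $c_z$ is $1$. By Cauchy–Schwarz, $v_0(R)=O(R^{-1/2})$.

**One more round.** Consider a $j$-round strategy whose first round uses the matrix $A$ and the POVM $\mathcal M$. For an outcome $o$, let $W_o(\omega)\in[0,1]$ be the expected value of $|\Delta|$ when the strategy continues from $o$ and the parameter is $\omega$. Set $W_o=0$ outside $[0,R]^{k+1}$.

The continuation is a $(j-1)$-round strategy. So $W_o$ has average at most $v_{j-1}(\sqrt R)$ on every axis-parallel cube of side $\sqrt R$. Pass to the coordinates $(A\theta,t)$, which distorts lengths and volumes by constant factors only. In these coordinates, $W_o$ satisfies the hypothesis of Lemma 4 at scale $C_0^2R$, for a constant integer $C_0$, with $p=O(v_{j-1}(\sqrt R))$.

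By (6), replacing $\Psi_\omega$ by $\Pi^{\otimes k}\Psi_\omega$ in the first round costs $O(R^{-1/2})$. The positive operator-valued measure
$$(\varphi\Pi)^{\otimes k}\,\mathcal M(do)\,(\Pi\varphi)^{\otimes k}$$
has total trace $O(R^k)$. Write it as $B_o\,\mu(do)$, where $\operatorname{tr}B_o=1$ and $\mu$ has mass $O(R^k)$.

Diagonalizing $B_o$ shows that the likelihood of $o$ with respect to $\mu$ is a convex combination of functions $|Ef(A\theta,t)|^2$. Here each $f$ has unit norm and is supported in the unit ball. The prior density is $R^{-(k+1)}$, so Lemma 4 yields
$$v_j(R)\le C_\kappa\,R^{-(k+1)}\cdot R^k\cdot R^{1+\kappa}\,v_{j-1}(\sqrt R)^{c_k}+O(R^{-1/2}).$$
Taking $\kappa=c_k\alpha_{j-1}/4$ proves (5), with $\alpha_0=\frac12$ and $\alpha_j=c_k\alpha_{j-1}/4$.

**Conclusion.** Restore the untruncated Gaussian, and allow for collisions among the values $z$. Averaged over $\omega$, the learner's expected risk is at least $\frac12-\frac12v_n(R)-\frac\zeta2$. For large $R$ this is at least $\frac12-\zeta$, so the same bound holds for some fixed $\omega$. ∎

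## C TOOLS AND PREREQUISITES

**Fact 1** (VC theory [Vapnik and Chervonenkis, 1971, Blumer et al., 1989, Shalev-Shwartz and Ben-David, 2014]). *Let $f_0$ be fixed and let $f$ range over a $D$-dimensional space of real functions. The sets $\{f_0+f>0\}$ have VC dimension at most $D$. A class of VC dimension $D$ has growth function $G(n)\le(n+1)^D$, and $O((D+\log\frac1\delta)/\epsilon^2)$ samples estimate the probabilities of all its sets to within $\epsilon$, with confidence $1-\delta$. For a class with growth function $G$ and $n\ge8/p$, the probability that $n$ independent points miss some set of measure above $p$ is at most $2G(2n)2^{-pn/2}$.*

We apply this only to countable classes, to distributions on countable sets, and to Euclidean halfspaces, so the usual measurability conditions hold.

**Fact 2** ([Fawzi and Renner, 2015], with the Fuchs–van de Graaf inequality). *For every finite-dimensional state on $\mathsf J\mathsf C\mathsf B$, some channel $\mathsf C\to\mathsf J\mathsf C$ maps the marginal on $\mathsf C\mathsf B$ to within trace distance $\sqrt{I(\mathsf J;\mathsf B\mid\mathsf C)}$ of that state.*

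**Fact 3** ([Du and Zhang, 2019, Thm. 1.6], with $\alpha=k+1$). *Let $k\ge1$, $R\ge1$ and $\kappa>0$. Let $Y$ be a union of lattice unit cubes in the ball of radius $R$ about the origin of $\mathbb R^{k+1}$. Suppose every lattice $\sqrt R$-cube meeting $Y$ contains between $\lambda$ and $2\lambda$ of them. Then, for $f$ supported in the unit ball,*
$$\|Ef\|_{L^2(Y)}\le C_{k,\kappa}\,\lambda^{c_k}R^{1/(k+2)+\kappa}\|f\|_2 .$$

**Fact 4** (Gaussian and symplectic formulas [Folland, 1989, Knapp, 1986]). *By Mehler's formula, the one-mode operator $2^{-\hat n}$ has integral kernel proportional to $\exp(-\frac56(x^2+x'^2)+\frac43xx')$. Let $g$ have singular values $e^{\pm r_j}$, with $r_1\ge\dots\ge r_m\ge0$. On $k$ registers, the overlap formula for Gaussian states gives $\operatorname{tr}(TU_gTU_g^\dagger)\propto\prod_j\cosh^{-k}r_j$. In the coordinates $r_j$, Haar measure has density proportional to*
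$$\prod_{i<j}\sinh(r_i-r_j)\sinh(r_i+r_j)\prod_j\sinh(2r_j)\ \le\ e^{2m\sum_jr_j}.$$
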